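# Mind Changes under the Two Definitions of Finite Elasticity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Motoki and Shinohara replaced Wright's definition of finite elasticity, which does not ensure inferability from positive data, by one that does. We show that the cost of inference depends on both definitions. Let $\ell$ and $d$ bound the lengths of the sequences in the original and the corrected definition, respectively. We consider indexed families and effective learners that may output arbitrary programs. For sufficiently large $\ell$ and $\ell\le d\le 2^{\ell^{1/4}}$, the number of mind changes needed in the worst case is exactly
$$\ell d-\binom{\ell}{2}-\Big\lfloor \frac{d-\ell+1}{2}\Big\rfloor .$$
It is $\Theta(\ell d)$ for all $2\le\ell\le d$, although $\ell$ mind changes suffice with a halting oracle. If we only bound by $n$ both Wright's sequences and the finite copies of Motoki and Shinohara's counterexample, the number is $2^{\Theta(n)}$.

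## 1. Preliminaries

We work in the setting of Gold [8] and Angluin [4]. A *language* is a nonempty subset of $\Sigma^*$. A *class* is an indexed family of languages with uniformly decidable membership. A *presentation* of $L$ is an infinite sequence whose range is $L$.

An *inductive inference machine* (*IIM*) is an effective procedure that reads words and outputs programs, called *guesses*. It *infers* a class if, on each presentation of each language of the class, its latest guess is eventually a fixed program that enumerates that language. A *mind change* is a guess that differs from the preceding one. Our lower bounds hold for arbitrary guesses. Our upper bounds use decision procedures for finite Boolean combinations of languages of the class, and are not claimed for machines that must output indexes of the class itself.

**DEFINITION** Words $w_0,\dots,w_r$ and languages $L_1,\dots,L_r$ of a class form an *elastic sequence* of length $r$ if $w_0,\dots,w_{k-1}\in L_k$ and $w_k\notin L_k$ for $1\le k\le r$. The sequence is a *ladder* if $w_j\in L_k$ holds exactly when $j<k$. It is a *co-matching* if $w_j\in L_k$ holds exactly when $j\ne k$. The class has *type* $(\ell,d)$ if its ladders have length at most $\ell$ and its elastic sequences have length at most $d$.

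Wright's definition [12] forbids infinite ladders. Motoki and Shinohara [11] showed that this is not enough, using the class of $\Sigma^*$ and all sets $\Sigma^*-\{w\}$. Co-matchings are the finite copies of their example. Their corrected definition is the hypothesis of the following theorem.

**THEOREM 1** [11] A class with no infinite elastic sequence is inferred by some IIM.

Ambainis, Jain and Sharma [3] obtained ordinal bounds on mind changes by adding a second hypothesis, conservative inferability or M-finite thickness. Bounds in terms of inclusion depth and of elasticity, which do not take effectiveness into account, are discussed by Luo and Schulte [10] and Akama [1]. Fabiański et al. [7] study the three kinds of sequences in bipartite graphs, where elastic sequences are called semi-ladders.

If effectiveness is relaxed, only Wright's parameter matters, by a standard argument. With a halting oracle, we can test whether a language is the least one in the class that contains the data. Look for such a language whenever there is no current guess containing the data. The proof of Theorem 1 in [11] shows that the target eventually passes the test. The guesses increase strictly, and $r+1$ strictly increasing languages give a ladder of length $r$. Thus $\ell$ mind changes suffice for type $(\ell,d)$.

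For IIMs the answer is different.

**DEFINITION** Let $\mu(\ell,d)$ be the least $N$ such that every class of type $(\ell,d)$ is inferred by some IIM with at most $N$ mind changes on each presentation of each of its languages. Put
$$F(\ell,d)=\ell d-\binom{\ell}{2}-\Big\lfloor \frac{d-\ell+1}{2}\Big\rfloor .$$

**THEOREM 2** There is a constant $\ell_0$ such that the following hold.

(a) $\mu(\ell,d)\le F(\ell,d)$ for $3\le\ell\le d$.

(b) $\mu(\ell,d)=F(\ell,d)$ for $\ell\ge\ell_0$ and $\ell\le d\le2^{\ell^{1/4}}$.

(c) $\mu(\ell,d)\ge(\ell-2)d$ for $\ell\ge\ell_0$ and $d\ge\ell^2$. Also $\mu(2,d)\ge d$ for all $d$.

For $3\le\ell\le d$ we have $\ell d/2\le F(\ell,d)\le(\ell-\frac12)d$. Since $\mu$ is monotone, it follows that $\mu(\ell,d)=\Theta(\ell d)$ for all $2\le\ell\le d$. Sections 2 and 3 prove the lower bounds, and Section 4 proves (a).

## 2. Classes That Force Mind Changes

We first reduce lower bounds to a finite problem. As usual in diagonalization, each IIM is given its own part of the class. An adversary who builds the class while the learner runs also appears in online learning with a consistent oracle [5, 9].

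**DEFINITION** A *plan* consists of finitely many *points* and finitely many *levels* $i=1,2,\dots$. Level $i$ has sets of points $K_{i,1},\dots,K_{i,s_i}$, an *entry point* $z_i$, and points $x_{i,1},\dots,x_{i,s_i-1}$ called *links*. Each link is assigned a point called its *mate*. A point may have several of these roles. There is a point $\bot$ that lies in no set, and the following hold.

- (P1) The entry point and the mates of level $i$ lie in all sets of level $\ge i$. The entry point lies in no set of level $i-1$.
- (P2) $x_{i,j}\in K_{i,a}$ if and only if $a\le j$. The link $x_{i,j}$ and its mate lie in the same sets of level $<i$.
- (P3) If $x_{i,j}$ lies in a set of level $h>i$, then it lies in all sets of level $\ge h$.

The *size* of the plan is $\sum s_i$. A *selection* consists of $\bot$, the entry points, and, for each level, one of the following: its links, or its mates together with all its links except the last. A *sequence of the plan* is formed from its sets and the points of one selection. The *type* of a plan is defined through these sequences.

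**LEMMA 3** For every plan of size $N$ there is a class $C$, consisting of $\Sigma^*$ and finite languages, with two properties. Each elastic sequence of $C$ has the same membership relations as some sequence of the plan. Every IIM that infers $C$ makes at least $N$ mind changes on some presentation of a language of $C$.

*Proof.* Identify words with pairs $(e,n)$ of natural numbers, and let $M_0,M_1,\dots$ enumerate the IIMs. A *run* is a finite initial part of a computation. Its *count* is its number of guesses, with consecutive repetitions counted once.

For each $e$ we define an effective process that works in stages. At stage $n$ it may *create* the word $(e,n)$ and label it with a point. Words that are never created have label $\bot$. The process keeps a *current set* of the plan and a run $R$ of $M_e$.

The process goes through the levels in order. At level $i$ it performs one entry round and then $s_i-1$ link rounds. Number all the rounds $1,\dots,N$. In round $t$, a run of $M_e$ is *good* if its count is at least $t$ and it reads only created words with labels in the current set.

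- *Entry round.* Create a word labelled $z_i$ and make $K_{i,1}$ current. Search for a good run.
- *Link round, with $K_{i,a}$ current.* Create a word $w$ labelled with the mate of $x_{i,a}$. Search for a good run, and meanwhile enumerate the last guess of $R$. If $w$ appears in that enumeration first, relabel $w$ by $x_{i,a}$, make $K_{i,a+1}$ current, and search afresh for a good run.

A round ends when a good run is found, and this run becomes $R$. The first word is created at stage $0$.

Let $L_{e,n}$ consist of the words $(e,n')$ whose final labels lie in the set that is current after stage $n$. Let $C$ consist of these languages and $\Sigma^*$. To decide whether $(e,n')\in L_{e,n}$, simulate process $e$ through stage $\max(n,n')$. By (P1) and (P2), later relabelling cannot change the answer. Thus $C$ is a class.

The final labels of one process lie in a selection, because if some link round leaves a mate as a label, then the last link of that level is never reached. An elastic sequence of $C$ does not use $\Sigma^*$. Its languages share $w_0$, so they come from one process. Replace its words by their labels, using $\bot$ for words of other processes. This proves the first property.

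Suppose that $M_e$ infers $C$. If a run reads only words of $L\in C$, it can be continued within $L$ until its last guess is correct for $L$. Also, by (P1)–(P3), at the end of a round of level $i$, every label in use that lies in the current set lies in all sets of level $\ge i$.

Assume that some round never ends. Let $L$ be the language of the last current set. It contains the words read by $R$. There are three cases.

- It is an entry round. If $i=1$, then $M_e$ makes a guess on $L$. Otherwise the language $L'$ of the preceding current set satisfies $L'\subsetneq L$. Continue $R$ until it is correct for $L'$, and then until it is correct for $L$.
- It is a link round and $w$ is never relabelled. Then the last guess of $R$ omits $w\in L$.
- It is a link round and $w$ is relabelled. Then the last guess of $R$ includes $w\notin L$.

In each case a good run exists and will be found, a contradiction. Hence all $N$ rounds end. Continue the final run until it is correct for the final language, and then along a presentation of $\Sigma^*$. Its count reaches at least $N+1$. □

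The next lemma turns the counterexample of [11] into an operation on plans.

**LEMMA 4** Plans of sizes $N_b$ and types $(\ell,d_b)$, for $b=1,\dots,B$, yield a plan of size $\sum N_b$ and type $(\ell+1,\sum d_b)$.

*Proof.* Take disjoint point sets $P_b$, and write $\bot_b$ for the point $\bot$ of plan $b$. Add to each set of plan $b$ all points of the other plans. Concatenate the levels and introduce a new point $\bot$. For $b<B$, make $\bot_b$ the entry point of the first level of plan $b+1$. Then (P1)–(P3) hold, and each new selection meets $P_b$ within a selection of plan $b$.

Consider an elastic sequence of length $r$. If $k<r$ and $L_k$ comes from plan $b$, then $w_k\in P_b$. We may arrange this also for $k=r$, by replacing $w_r$ with $\bot_b$. The pairs $(L_k,w_k)$ from plan $b$, preceded by its original first entry point, form an elastic sequence of that plan. So $r\le\sum d_b$.

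In a ladder with $r\ge2$, the point $w_{r-1}$ belongs to some $P_b$ and lies outside $L_1,\dots,L_{r-1}$. These sets therefore all come from plan $b$, where they give a ladder of length $r-1$. So $r\le\ell+1$. □

The plan whose only set is $\{z_1\}$ has size $1$ and type $(1,1)$. Lemmas 3 and 4, applied to $d$ copies of it, give $\mu(2,d)\ge d$.

One might try to repair Wright's definition by forbidding the counterexample as well. By Ramsey's theorem this bounds the elasticity [7]. We show that the resulting exponential cost is unavoidable. The counting is that of Erdős [6]; a related random construction appears in [2].

**THEOREM 5** Let $n\ge3$. Every class whose ladders and co-matchings have length at most $n$ can be inferred with $n4^n$ mind changes. Some such class requires at least $\lfloor 2^{(n-2)/4}\rfloor$.

*Proof.* In an elastic sequence, colour each pair $1\le j<k$ according to whether $w_k\in L_j$. If the length is at least $\binom{2n}{n}$, there is a homogeneous set of size $n+1$, which gives a ladder or a co-matching. So the class has type $(n,4^n)$, and Theorem 2(a) applies.

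For the lower bound, take $N=\lfloor 2^{(n-2)/4}\rfloor$ levels, each with one set $K_i$. Let $K_i$ contain $z_1,\dots,z_i$, omit $z_{i+1}$, and contain each later entry point independently with probability $1/2$.

A ladder of length $n+1$ prescribes at least $\binom n2$ random non-memberships between $w_1,\dots,w_n$ and $L_1,\dots,L_n$. So one exists with probability at most $N^{2n}2^{-\binom n2}\le2^{-n/2}$.

In a co-matching that uses $K_i$ and $K_j$ with $i<j$, the point omitted by $K_j$ has index at least $i+2$ and lies in $K_i$. So a co-matching of length $n+1$ exists with probability at most $N^{2n+2}2^{-\binom{n+1}2}\le2^{-n-1}$.

Some outcome has neither, and Lemma 3 applies. □

## 3. An Extremal Example

**THEOREM 6** For all sufficiently large $\ell$ and $\ell\le d\le2^{\ell^{1/4}}$, there is a plan of type $(\ell,d)$ and size $F(\ell,d)$.

With Lemma 3, this gives the lower bound in Theorem 2(b). For Theorem 2(c), write $d$ as a sum of numbers $d_b\in[\ell^2,2\ell^2]$ and apply Lemma 4 to plans of types $(\ell-1,d_b)$. Their sizes satisfy
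$$F(\ell-1,d_b)\ge(\ell-\tfrac32)d_b-\ell^2/2\ge(\ell-2)d_b .$$

The sets of one level always form a ladder. To keep ladders of different levels from joining, we put into each set a random slice of most higher levels. A few special links then remove the remaining extensions by one or two steps. Asymptotic notation below refers to $\ell\to\infty$ and is uniform in $d$.

**The levels.** There are $d$ levels. Let $s_i=\min(\ell,d+1-i)$ for odd $i$, and $s_i=\min(\ell-1,d+1-i)$ for even $i$. Then $\sum s_i=F(\ell,d)$. Level $i$ is *long* if $s_i=\ell$. Level $h$ is *special* if $h+2$ is long; then $h$ is odd and long too. Put
$$q=\lceil\ell^{1/3}\rceil,\qquad d'=d-\lceil\ell/4\rceil,\qquad f=\lceil3\ln(d\ell)\rceil,\qquad g=2qf .$$
We have $f=o(q)$ and $g=o(\ell/q)$.

**The colours.** For each set $K$ of level $b$, choose *colours* $\varphi(K,m)\in\{0,\dots,q-1\}$ for $m=b+2,\dots,d'$, in this order and independently of the other sets. For each special $h$, two rules force some values.

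1. The pair $(\varphi(K,h+2),\varphi(K,h+3))$ is $(0,0)$ for $K=K_{h,1}$ and $(0,1)$ for $K=K_{h,2}$.
2. If $\varphi(K,h)=1$, then $\varphi(K,h+1)=\varphi(K,h+2)=\varphi(K,h+3)=0$.

Every unforced value is chosen uniformly: from the nonzero colours if $m$ is long, and from all colours otherwise.

**The points.** For each level $m$ and colour $c$ there is a *$y$-point* $y_{m,c}$ of level $m$. It lies in $K$ if and only if $K$ has level $\ge m$ or $\varphi(K,m)=c$. The entry point of level $m$ is $y_{m,0}$.

For each special $h$ there are three more points. The point $p_h$ lies in exactly the sets that contain both $y_{h+1,0}$ and $y_{h+2,0}$. The point $v_h$ lies in exactly the sets that contain both $y_{h+2,0}$ and $y_{h+3,0}$. The table shows which sets contain which points. Its first three rows follow from the rules, and its last row defines $u_h$.

| point | level $<h$ | level $h$ | level $h+1$ | level $h+2$ | level $\ge h+3$ |
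|---|---|---|---|---|---|
| $p_h$ | as $y_{h,1}$ | none | none | all | all |
| $v_h$ | as $y_{h,1}$ | the first | none | none | all |
| $y_{h+2,0}$ | as $y_{h,1}$ | first two | none | all | all |
| $u_h$ | as $y_{h,0}$ | all | all | first three | none |

For special $h$, set $x_{h,1}=v_h$ and $x_{h,2}=y_{h+2,0}$, both with mate $y_{h,1}$. Set $x_{h+2,3}=u_h$, with mate $y_{h,0}$.

All other links are new points, called *ordinary*. Colour the ordinary links of each level $i$ cyclically, in their order. A link of colour $c$ has mate $y_{i,c}$, except that its mate is $p_{i-2}$ when $c=0$ and $i-2$ is special. It lies in the sets prescribed by (P2), and in no set of higher level. Together with $\bot$, this defines a plan.

To each point other than $\bot$ we assign a $y$-point as its *base*. A $y$-point is its own base. The base of $p_h$ and $v_h$ is $y_{h,1}$, and that of $u_h$ is $y_{h,0}$. An ordinary link has the base of its mate. Ordinary links and the points $u_h$ are *transient*; the $y$-points, $p_h$ and $v_h$ are *permanent*. The definitions give three facts.

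- (A) A point with base of level $m$ lies in the same sets of level $<m$ as its base. It lies in all sets of level $\ge m+3$ if it is permanent, and in none of them if it is transient.
- (B) A set of level other than $i$ contains either no ordinary link of level $i$, or exactly those of one colour. If $i\le d'$, the latter holds for all sets of level $\le i-2$, except $K_{i-2,1}$ and $K_{i-2,2}$ when $i-2$ is special. We call these two sets *blind* for $i$.
- (C) A point that lies in some but not all sets of level $i$ is a link of level $i$ or has base of level $>i$.

**LEMMA 7** For large $\ell$, the colours can be chosen so that the following hold.

- (R1) A $y$-point lies in at most $9\ell/q$ sets of any one lower level.
- (R2) If $i$ is long, each $y$-point with level in $[i+2,d']$ that is not a link of level $i$ lies in at least three sets $K_{i,a}$ with $\ell/2<a<\ell$.
- (R3) Take any $f$ sets, and any $6f$ $y$-points whose levels are distinct, at most $d'$, and above those of the sets. Then some of these sets omits some of these points.
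- (R4) For any $g$ sets and $6g$ such points, some of the sets contains some of the points.

*Proof.* Whatever the earlier values are, $\varphi(K,h)=1$ has probability at most $1/(q-1)$ for special $h$. Rule 2 can force $\varphi(K,m)$ only through the at most two special levels in $[m-3,m-1]$.

Suppose that rule 1 does not fix $\varphi(K,m)$. Then, given the values at levels $\le m-4$, each colour has probability between $1/(2q)$ and $4/q$. The only exception is the lower bound for colour $0$ at a long level $m$. If $K$ has level $b\le m-4$, that event is the event $\varphi(K,m-2)=1$, to which the lower bound applies unless rule 1 fixes this value.

Rule 1 concerns only the first two sets of a level. Hence Chernoff's bounds show that each instance of (R1) or (R2) fails with probability $e^{-\Omega(\ell/q)}$. There are only $e^{O(\ell^{1/4})}$ instances.

If $m\ge b+6$, then given the values at levels $\le m-6$, every colour has probability between $1/(2q)$ and $4/q$. In a counterexample to (R3) or (R4), keep every sixth point in order of level. There are at most $T=d\ell$ sets and at most $T$ $y$-points. So the two failure probabilities are at most
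$$T^{2f}(4/q)^{f^2}\le T^{-f}\qquad\text{and}\qquad T^{2g}e^{-g^2/(2q)}\le T^{-g}.$$
The total failure probability tends to $0$. □

Fix such colours. In an elastic sequence of length $r\ge1$, call $w_1,\dots,w_{r-1}$ the *inner* points. They are distinct, and all lie in $L_r$.

**LEMMA 8** The following hold for every elastic sequence formed from these sets and points.

(1) Among $w_1,\dots,w_r$ there are at most two $y$-points of each level, and at most $m-1$ $y$-points of level $\le m$.

(2) The bases of the transient inner points occupy fewer than $8f$ levels.

(3) In a ladder, at most $26g$ permanent inner points have base of level $\le d'$.

*Proof.* (1) A set that contains two $y$-points of level $h$ has level $\ge h$. So after the second $y$-point $w_k$ of level $h$, no $y$-point of level $\le h$ occurs. The set $L_k$ separates these two points, so its level $b$ is at most $h-2$. It contains no $y$-point of level $b+1$. Thus level $b+1$, which lies in $[2,h-1]$, does not occur at all.

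Every later set has level $\ge h>b$. Hence distinct levels that occur twice are assigned distinct lower levels that do not occur. Level $1$ does not occur either, since its $y$-points lie in all sets. This proves (1).

(2) Otherwise choose $8f$ transient inner points with bases of distinct levels. Let $m$ be the least base level among the first $6f+3$ of them. At least $f$ later sets contain these $6f+3$ points, and by (A) these sets have level $\le m+2$. At least $6f$ of the bases have level $>m+2$, and they lie in all these sets. This contradicts (R3).

(3) We may assume $r>g$. Let $b$ be the greatest level of $L_1,\dots,L_g$. A permanent point $w_k$ with $k\ge g$ lies in none of these sets, so its base has level $\ge b-2$. By (A) and (R4), such bases occupy fewer than $6g$ levels in $[b+1,d']$. By (1), each base level accounts for at most four permanent inner points. The total is at most $g+4(6g+3)\le26g$. □

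*Proof of Theorem 6.* Consider an elastic sequence of length $r\ge1$. We show that $r\le d$, and that $r\le\ell$ if it is a ladder within a selection.

The bound $r\le d$ will not use selections. In proving it we may assume that no inner point is a $p_h$ or a $v_h$. Indeed, such a point $w_k$ can be replaced by one of its two defining $y$-points that is omitted by $L_k$.

Let $i$ be the level of $L_r$. Call an inner point *own* if it is an ordinary link of level $i$.

**Case 1: $i>d'$.** All transient inner points are own, and all $y$-points of $L_r$ have level $\le i$. By Lemma 8,
$$r\le1+(i-1)+(s_i-1)\le d .$$
For a ladder, Lemma 8 gives $r\le26g+2(d-d')+s_i\le26g+3\lceil\ell/4\rceil\le\ell$.

In the remaining cases $i\le d'$, so all inner points have base of level $\le d'$.

**Case 2: $i\le d'$, and there are at most $11\ell/q$ own points.** By (B), for each base level there are at most $2\lceil\ell/q\rceil+1$ other transient inner points. By Lemma 8(2), there are $O(f\ell/q)=o(\ell)$ transient inner points in all. Hence $r\le d'+o(\ell)\le d$. For a ladder, $r\le26g+o(\ell)\le\ell$.

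**Case 3: $i\le d'$, and there are more than $11\ell/q$ own points.** Call a point *common* if it lies in all sets of level $i$. By (R1) and the table, the common points are the following:

- the $y$-points of level $\le i$;
- the points $p_h$ and $v_h$ defined from two of these;
- the point $u_h$ for the special $h\in\{i-1,i\}$, if there is one.

Let $w_\alpha$ be the first own point, and let $w_\beta$ be the first own point of another colour. By (B), all sets $L_k$ with $k>\beta$ have level $i$. There are more than $9\ell/q$ of them, since a colour has at most $\lceil\ell/q\rceil$ links. They all contain $w_1,\dots,w_\beta$. So (C) and (R1) give the following.

$(*)$ Each of $w_1,\dots,w_\beta$ is common or own, and no later inner point is common.

By (B), $L_k$ also has level $i$ whenever $w_k$ is own and $\alpha<k<\beta$. Let $\lambda$ be the number of common inner points. Let $\varepsilon=0$ if $L_\beta$ has level $i$, and $\varepsilon=1$ otherwise. Let $S$ be the family of the sets $L_k$ of level $i$ with $k>\alpha$. Then
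$$r=\lambda+\varepsilon+1+|S|,\qquad S\subseteq\{K_{i,1},\dots,K_{i,s_i-1}\}. \tag{$**$}$$

*The bound $d$.* Let $\lambda'$ be the number of common inner $y$-points. By Lemma 8(1), $\lambda'\le i-1$. If $\varepsilon=1$, then $L_\beta$ has some level $b\le i-2$. In that case, cut the sequence at $\beta$, replace $w_\beta$ by $y_{b+1,0}$, and apply Lemma 8(1) again. In either case $\lambda'+\varepsilon\le i-1$.

If no $u_h$ is common, $(**)$ gives $r\le i-1+s_i\le d$. If some $u_h$ is common, then $i<h+2\le d-\ell+1$, and $r\le i+s_i\le d$.

*The bound $\ell$.* Now let the sequence be a ladder within a selection. A transient inner point that is not own is either some $u_h$ with $h\le i$, or has base of level $>i$ and comes after $w_\beta$. Two points of the latter kind with the same base level have the same base, since both lie in $L_r$. They then lie in the same sets of level $i$, so they cannot both be inner. By Lemma 8, at most $26g+8f=o(\ell/q)$ inner points are therefore not own.

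Suppose first that some $L_k$ of level other than $i$ contains ordinary links of level $i$. Then $k\le\beta$, and these links form a colour class $Y$ with $|Y|\ge\ell/(5q)$. Let $t$ points of $Y$ be inner. Since the sequence is a ladder, they all precede $w_k$.

If $t\ge3$, let $w_j$ be the last of them. Then $L_j$ has level $i$ and contains $t-1$ points of $Y$. By the cyclic colouring it contains at least $t-2$ ordinary links of level $i$ with other colours. None of these is inner, because $j<\beta$. Thus, for every $t$, at least $|Y|-2$ ordinary links of level $i$ are not inner. Hence $r\le\ell-\ell/(5q)+o(\ell/q)\le\ell$.

We may therefore assume that there is no such $L_k$, so $\varepsilon=0$. Call $L_k$ a *bottom set* if $w_k$ is a common inner point. By (B), a bottom set is of one of three kinds: blind for $i$, of level $i-1$, or of level $>i$. Two blind sets contain the same common points, and so do two sets of level $i-1$. A set of level $>i$ omits no common point except possibly $u_h$. So each kind occurs at most once, and $\lambda\le3$.

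Suppose that $i$ is not long. Then there are no blind sets. If $\lambda=2$, one common inner point is $u_{i-1}$, which lies in the bottom set of level $i-1$. The other lies in the bottom set of level $>i$. This is impossible in a ladder. So $\lambda\le1$, and $(**)$ gives $r\le s_i+1\le\ell$.

Finally let $i$ be long. Suppose that some inner point $w_k$ is not common, not a link of level $i$, and not $u_{i+2}$. By (C), properties (R1) and (R2) apply to its base. So $r-k\le9\ell/q$, and $w_k$ lies in three sets $K_{i,a}$ with $\ell/2<a<\ell$. If none of the three is in $S$, then $(**)$ gives $r\le3+1+(\ell-4)=\ell$. If one is in $S$, it comes after $w_k$, so it contains all earlier own points. There are at most $\ell/2$ of those, and $r\le\ell/2+o(\ell)\le\ell$.

We are left with the case where every inner point is common, a link of level $i$, or $u_{i+2}$. The points $u_{i+2}$ and $x_{i,2}$ lie in the same sets of level $i$. By $(*)$ they are not both inner, so we count $u_{i+2}$ as the link $x_{i,2}$. It suffices to show that $\lambda$ of the $\ell-1$ links are not inner. By $(*)$, neither $u_{i+2}$ nor a link of level $i$ that is not ordinary can be inner if it lies in a bottom set.

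- Suppose that some bottom set is blind or has level $i-1$. It contains $u_{i-2}=x_{i,3}$, so this link is lost.
- Suppose that both of these kinds occur. The later of their two common points lies in neither set. A common point omitted at level $i-1$ is $u_i$, $p_{i-2}$ or some $y_{i,c}$, and blind sets contain $u_i$ and $y_{i,0}$. So the point is $p_{i-2}$, or $y_{i,c}$ with $c\ne0$. Such a point belongs to a selection only as a mate of level $i$. Hence the last link $x_{i,\ell-1}$ is lost as well.
- Suppose that some bottom set has level $>i$. It omits $u_i$, so $i$ is special and the set has level $\ge i+2$. At level $i+2$ it contains $x_{i,2}$, and also $u_{i+2}$ if that point exists. At a higher level it contains $x_{i,1}$. So one of the first two links is lost.

Thus $\lambda$ different links are lost, and $r\le1+\lambda+(\ell-1-\lambda)=\ell$. □

## 4. An Optimal Inference Machine

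We prove Theorem 2(a). Let $C$ have type $(\ell,d)$ with $3\le\ell\le d$. Let $Z$ be the set of words of a longest elastic sequence, where length $0$ is allowed. No language of $C$ other than $\Sigma^*$ contains $Z$. This finite set is built into the machine.

The machine searches for a consistent language together with a word that it omits, as does the procedure in [11]. It keeps the data $D$, a finite set $X$ of *marked* words, and a set $H\supseteq D$. A language $J\in C$ is *admissible* if $D\subseteq J$ and $J\cap X\subseteq D$. The *pattern* of a word on $J_1,\dots,J_m$ is the set of indexes of those languages that contain it. The pattern is *full* if all of them do.

```
procedure B;
input:   a presentation of a language of C;
output:  guesses;
begin
  D := ∅;  X := Z;  H := Σ*;  open phase 1;
  for t := 1, 2, ... do
  begin
    read a word z;  D := D ∪ {z};
    if Z ⊆ D then output Σ* and halt;
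    if z ∉ H then
    begin
      if this phase has chosen ℓ languages
        then H := the set of words whose pattern on them
                  is full or equals that of z
        else H := Σ*;
      open the next phase
    end;
    among the first t indexes and the first t words, look for
      an admissible J and, if this phase has already chosen
      a language, also a word x ∈ H − J;
    if found then
    begin
      choose J;  add x (if any) to X;
      H := H ∩ J;  output H
    end
  end
end;
```

A phase is *guarded* if the preceding phase chose $\ell$ languages. In a guarded phase the machine does not generalize to unseen patterns on those languages. We show that this saves a guess, and that a datum with an unseen pattern always lengthens an elastic sequence.

Suppose that a phase chooses $J_1,\dots,J_m$, and marks $x_a$ when it chooses $J_{a+1}$. For the rest of the phase, $x_a$ is outside $H$ and hence outside $D$. Admissibility gives
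$$x_a\in J_b\iff b\le a\qquad(1\le a<m,\ 1\le b\le m).$$

Whenever a language is chosen, some word of $Z-D$ lies in none of the languages chosen so far, and the first datum lies in all of them. Suppose that $r$ chosen languages form a *chain* on some set of words, meaning that their intersections with that set increase strictly. Then they give a ladder of length $r$, so $r\le\ell$. In particular $m\le\ell$.

**LEMMA 9** A guarded phase chooses at most $\ell-1$ languages.

*Proof.* Let $J_1,\dots,J_\ell$ and $x_1,\dots,x_{\ell-1}$ belong to the preceding phase, and let $z$ be the word that ended it. Let $Q$ be the initial value of $H$ in the guarded phase. Suppose that this phase chooses $J'_1,\dots,J'_\ell$ and marks $x'_1,\dots,x'_{\ell-1}\in Q$. Since $D\subseteq Q$ during the phase, any $x_a$ outside $Q$ lies in no $J'_b$.

If $z\in J_1$, then $Q\subseteq J_1$. The $\ell-1\ge2$ words $x_a$ have distinct patterns, none of them full, so some $x_a$ is outside $Q$. Then $J'_\ell,\dots,J'_1,J_1$ form a chain on $\{x'_1,\dots,x'_{\ell-1},x_a\}$.

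If $z\notin J_1$, every $x_a$ is outside $Q$. If some $x'_b$ has the full pattern, then $J'_\ell,J_\ell,\dots,J_1$ form a chain on $\{x'_b,x_1,\dots,x_{\ell-1}\}$. Otherwise no $x'_b$ lies in $J_1$, and $J_1,J'_\ell,\dots,J'_1$ form a chain on $\{z,x'_1,\dots,x'_{\ell-1}\}$.

Each of these chains has $\ell+1$ members, a contradiction. □

**LEMMA 10** For $h\ge2$, when phase $h$ opens there is an elastic sequence of length $h-1$ whose words are in $D$.

*Proof.* For phase $1$, use the first datum as a sequence of length $0$. Suppose that phase $h$ is ended by $z'$. If some language chosen in this phase omits $z'$, append that language and $z'$ to the sequence for phase $h$.

Otherwise phase $h$ is guarded, and $z'$ is outside its initial set $Q$. By Lemma 9, phase $h-1$ was not guarded. So the word $z$ that ended it does not have the full pattern on its languages $J_1,\dots,J_\ell$. Thus $z$ and $z'$ have different patterns, neither of them full. After interchanging them if necessary, some $J_a$ omits $z$, and some $J_b$ contains $z$ and omits $z'$. Append $(J_a,z)$ and $(J_b,z')$ to the sequence for phase $h-1$. □

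*Proof of Theorem 2(a).* By Lemma 10 there are at most $d+1$ phases. Let phase $h$ choose $m\ge1$ languages, and take $w\in Z-D$ at the time of its last choice. Append
$$(J_m,x_{m-1}),\ \dots,\ (J_2,x_1),\ (J_1,w)$$
to the sequence for phase $h$. The result is elastic, so $h-1+m\le d$.

Thus phase $h$ outputs at most $\min(\ell,d+1-h)$ guesses. By Lemma 9, no two consecutive phases both output $\ell$. Pairing the first $d-\ell+1$ phases, we bound the number of these guesses by
$$\sum_{h=1}^{d}\min(\ell,d+1-h)-\Big\lfloor\frac{d-\ell+1}{2}\Big\rfloor=F(\ell,d).$$
At most one further guess, $\Sigma^*$, is made. So there are at most $F(\ell,d)$ mind changes.

It remains to check correctness. Let $L$ be the presented language. If $L=\Sigma^*$, then eventually $Z\subseteq D$, and the last guess is correct. Otherwise the procedure never halts, and $H$ and $X$ reach final values. All data lie in the final $H$, so $L\subseteq H$. Since $X$ is finite, $L$ is admissible from some time on. Hence the last phase chooses at least one language, and its last guess is $H$. If there were a word $x\in H-L$, the search would eventually succeed again. Therefore $H=L$. □

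## 5. Discussion

Wright's original definition does not ensure inferability, but its parameter is one of the two factors in the cost of Theorem 1. The corrected elasticity bounds how often the data can force the machine to enlarge its guess. The original one bounds how often newly found languages can force it to shrink the guess in between. Section 3 shows that the two costs really multiply. In the range of Theorem 2(b), the saving in Lemma 9 is the only further saving possible.

We have not estimated $\ell_0$, and for $2\le\ell<\ell_0$ we have determined $\mu(\ell,d)$ only up to a constant factor. For $\ell\ge\ell_0$ and $d>2^{\ell^{1/4}}$ we have shown that $(\ell-2)d\le\mu(\ell,d)\le(\ell-\frac12)d$. The exact value in that range remains open, as does the base of the exponential in Theorem 5.
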